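\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem*{example}{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\crit}{\operatorname{crit}}
\newcommand{\risk}{\operatorname{risk}}

\title{Estimation of occupation probabilities given the entire past}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The estimation of state occupation probabilities of a finite-state jump process, conditional on external covariates and on its entire past, is studied. The past is a covariate of unbounded dimension, for which ordinary smoothness yields no polynomial rate. This curse of dimensionality is shown to be absent whenever the process is a function of a hidden Markov jump process with bounded $\beta$-H\"older rates, however large the hidden state space. With $d\geq1$ external covariates the minimax rate is $n^{-\beta/(2\beta+d+1)}$, so the entire past costs as much as a single duration. Without external covariates it is $n^{-\beta/(2\beta+1)}\exp\{\Theta((\log n)^{1/3})\}$, and for time-homogeneous hidden rates it is $n^{-1/2}\exp\{\Theta((\log n/\log\log n)^{1/2})\}$. One estimator attains all three rates without knowledge of $\beta$ or of the hidden structure, under independent right-censoring that may depend on the past in an unknown way.
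\end{abstract}

\section{Introduction}

Finite-state jump processes are the standard description of event histories in biostatistics, insurance and credit risk. Their main use is prediction: given what has happened to an individual up to time $s$, what is the probability of occupying a certain state at a later time $t$? For a Markov process only the present state matters, and the estimator of \citet{AJ} answers the question.

Real event histories are seldom Markov. Landmark estimators condition on the present state without assuming that it is sufficient \citep{PS,Niessl}. The conditional Aalen--Johansen estimator of \citet{BF} goes further, using a kernel to condition on external covariates or on internal ones, such as the current duration. Its authors sought a method for which the dependence structure need not be specified, as it must be for kernel estimators of the intensity \citep{MU,NL}. They avoid the curse of dimensionality by conditioning on one or two variables. Later work estimates Markov and semi-Markov rates by binning \citep{BLa} and replaces the kernel by a forest, with theory for finitely many covariate values \citep{BLb}. Doubly robust methods allow more general censoring, provided that nuisance functions can be estimated at suitable rates \citep{Sandqvist,MLR}.

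Choosing a short summary of the past is, however, still a way of specifying the dependence. The only conditioning variable that involves no choice is the entire past, and this looks out of reach. A past with $m$ jumps is a covariate of dimension $m$, for which smoothness $\beta$ gives the rate $n^{-\beta/(2\beta+m)}$ \citep{Stone}. As soon as a state can be revisited, $m$ is unbounded and no polynomial rate remains. The same obstacle stands in the way of adjusting for censoring that depends on the past \citep{RR}.

This paper shows that the obstacle disappears when the memory is caused by something unobserved. We assume that the process is a function of a hidden Markov jump process whose rates are bounded and smooth in time and in the external covariates. The hidden state space is unknown and may be infinite. Such aggregate Markov models \citep{FR,ABF} include frailty and mover--stayer models, phase-type duration effects and unrecorded disease stages. Without the bound on the rates they can approximate any marked point process weakly \citep{AK}. With smoothness $\beta$ and $d$ external covariates, we prove that the minimax mean absolute error for the occupation probabilities given the entire past is
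\begin{align*}
&\Theta\big(n^{-\beta/(2\beta+d+1)}\big) &&\text{if } d\geq1,\\
&n^{-\beta/(2\beta+1)}\exp\big\{\Theta\big((\log n)^{1/3}\big)\big\} &&\text{if } d=0,\\
&n^{-1/2}\exp\big\{\Theta\big((\log n/\log\log n)^{1/2}\big)\big\} &&\text{if $d=0$ and the hidden rates are constant in time.}
\end{align*}
Thus the entire past counts as one covariate, and in the homogeneous case it leaves the parametric exponent unchanged. A single estimator attains these rates, and it is consistent for every process that obeys the given bound on the intensities. It requires neither entirely random censoring nor a model for the censoring.

The upper bounds rest on the fact that each jump time enters the density of a path through its own operator-valued factor. This gives smoothness in all jump times simultaneously, at a cost that is only geometric in their number and is therefore outweighed by the factorial rarity of long paths. The lower bounds show that the two unusual factors are real. For the first of them, we construct a hidden chain that stores each jump time at a random resolution.

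Several ingredients are borrowed. Matrix product formulas for aggregated chains are classical \citep{FR}. Approximation under mixed smoothness goes back to \citet{Smolyak}; see \citet{DTU}, and \citet{Lin} for regression in a fixed dimension. A condition of mixed type is imposed on nuisance functions of event histories by \citet{RGL}. Our selection rule adapts the minimum distance method of \citet{Yatracos} and \citet{DL} to martingale residuals, and the lower bounds start from Assouad's method \citep{Tsybakov}. The closest rate results for latent structures that we know of concern discrete-time hidden Markov models \citep{DGL,HJW} and low-rank densities \citep{VL}, with bounds that depend on the number of latent states. Ours are uniform in that number and allow unboundedly many jumps.

The results have limitations. The upper and lower constants inside $\Theta$ do not match, and the upper constants grow quickly with the bound on the rates, which is taken as known. We claim no fast algorithm for the general estimator. In the second case above, and under entirely random censoring, we give a closed-form estimator with the same rate.

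Section~\ref{sec:est} sets up the model and the estimator. Rates of convergence are obtained in Section~\ref{sec:rates}, and Section~\ref{sec:opt} shows that they are optimal. All proofs are collected in Appendices~\ref{appA} through~\ref{appC}.

\section{Full-history estimator}\label{sec:est}

In this section, we split the intensity according to the number of previous jumps, define the model classes, and construct the estimator from occurrences and exposures.

\subsection{Setting}

Let $Z=(Z_t)_{0\leq t\leq\theta}$ be a right-continuous jump process on a set $\mathcal Z$ of $K$ states. Its transitions belong to a known set $\mathcal E$ of pairs $(j,k)$, $j\neq k$. Let $\tau$ be the time at which it enters a state from which $\mathcal E$ permits no exit. The external covariate $X$ has an arbitrary distribution $\mu$ on $[0,1]^d$, where $d=0$ means that there is no covariate. The past at time $s$ is $H_s=(X,(Z_u)_{u\leq s})$, and the target is the vector $p(t\mid H_s)$ with entries
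\[
p_j(t\mid H_s)=\P(Z_t=j\mid H_s),\qquad 0\leq s\leq t\leq\theta.
\]
Let $N_k$ count the jumps into state $k$, and put $N=\sum_kN_k$.

\begin{assumption}\label{ass:int}
In the filtration generated by $H$, each $N_k$ has an intensity $\lambda(t,k\mid H_{t-})$, and $\sum_k\lambda(t,k\mid H_{t-})\leq B$ for a known constant $B$.
\end{assumption}

The number of jumps is then dominated by a Poisson variable, so that
\begin{equation}\label{eq:w}
\P(N(\theta)\geq m-1)\leq w_m:=\frac{(B\theta)^{m-1}}{(m-1)!},\qquad m\geq1.
\end{equation}
Observation ends at a censoring time $R\in[0,\theta]$. The data are $n$ independent copies of $(X,(Z_t)_{t\leq\tau\wedge R},\tau\wedge R)$.

\begin{assumption}\label{ass:cens}
The time $R$ is a stopping time of a filtration to which $H$ is adapted and in which $N_k(t\wedge R)-\int_0^{t\wedge R}\lambda(u,k\mid H_{u-})\,\dd u$ is a martingale for each $k$. Moreover, $\P(R\geq t\mid H_{t-})\geq\delta>0$ for all $t\leq\theta$.
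\end{assumption}

This is independent censoring in the sense of \citet{ABGK}, together with positivity. The censoring may depend on the past, and no smoothness is required of it. The risk of an estimator $\hat p$ is
\[
\risk(\hat p)=\sup_{0\leq s\leq t\leq\theta}\E\big\|\hat p(t\mid H_s)-p(t\mid H_s)\big\|_1,
\]
where $H_s$ is the past of a new individual, independent of the data.

Let $\mathcal J_m$ be the set of walks $(j_0,\dots,j_m)$ along $\mathcal E$, and put
\[
S_m=\{0<t_1<\dots<t_m\leq\theta\},\qquad \Omega_m=\mathcal J_m\times S_m\times[0,1]^d.
\]
A point of $\Omega_m$ describes a past that starts in $j_0$ and jumps to $j_i$ at time $t_i$ for $i<m$, together with a possible next jump to $j_m$ at time $t_m$. For a function $\sigma$ on $\Omega_m$, we write $\sigma(t,k\mid H_{t-})$ for its value at the point given by $H_{t-}$ and the jump $(t,k)$. This value is zero by convention unless $N(t-)=m-1$ and $(Z_{t-},k)\in\mathcal E$. Then $\lambda=\sum_m\lambda_m$, where $\lambda_m:\Omega_m\to[0,B]$ is the intensity of the $m$th jump.

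Let $b_m$ be the density, given $X=x$, of the described past on $[0,t_m)$, and let $a_m=\lambda_mb_m$. We call $a_m$ the \emph{occurrence density} and $b_m$ the \emph{exposure density}. They satisfy $a_m\leq B^m$ and $b_m\leq B^{m-1}$. With $\Omega_m$ carrying the product of counting measure, Lebesgue measure and $\mu$, put
\[
\|\sigma\|_m=\int_{\Omega_m}|\sigma|\,b_m=\E\int_0^\theta\sum_k|\sigma(t,k\mid H_{t-})|\,\dd t.
\]

Throughout, $\beta>0$ is not an integer and $r=\lfloor\beta\rfloor$. Let $F$ map $[0,\theta]\times[0,1]^d$ into a Banach space. We denote by $[F]_\beta$ the maximum of the supremum norms of its partial derivatives of orders $1,\dots,r$ and the $(\beta-r)$-H\"older constants of those of order $r$. We put $\|F\|_\beta=\sup\|F\|+[F]_\beta$.

\begin{definition}\label{def:class}
The class $\mathcal P(\beta,A)$ consists of all laws of $(X,Z,R)$ that satisfy Assumption~\ref{ass:cens} and admit the following representation. There are a standard Borel space $\mathcal Y$ and a measurable map $\varphi:\mathcal Y\to\mathcal Z$ with $Z_t=\varphi(Y_t)$. Given $X=x$, the process $Y$ is a Markov jump process with initial law $\alpha(x)$, generator $Q(t,x)$ and total jump rate at most $B$. Finally,
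\[
[\alpha]_\beta\leq A,\qquad [Q]_\beta\leq A,
\]
where measures carry the total variation norm and kernels the norm $\|Q\|=\sup_y|Q|(y,\mathcal Y)$. The class $\mathcal P_0$ is defined in the same way, with $d=0$ and $Q$ constant.
\end{definition}

These laws satisfy Assumption~\ref{ass:int}. The objects $\mathcal Y$, $\varphi$, $\alpha$ and $Q$ are unknown and in general not identifiable, and we never estimate them.

\begin{example}
Suppose that $Z$ is Markov given $X$ and a frailty that is independent of $X$, with uniformly bounded and uniformly $\beta$-H\"older rates and initial probabilities. Take $Y$ to be the pair of $Z$ and the frailty. The frailty may be infinite-dimensional, for instance the random rate function itself.
\end{example}

\begin{example}
Suppose that each state is divided into any number of unrecorded stages, and that the stage reached at a transition may depend on the stage that was left. This produces duration effects as well as dependence on all earlier sojourns. With constant rates bounded by $B$, the law belongs to $\mathcal P_0$.
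\end{example}

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $K,B,\theta,\delta,d$, the smoothness parameters and, in Section~\ref{sec:opt} and Appendix~\ref{appC}, a fixed time $s$. They never depend on $n$, $m$, $\mu$ or the hidden space.

\subsection{Estimators}

For a bounded function $\sigma$ on $\Omega_m$, the empirical occurrence and exposure are
\[
\mathbb N_m(\sigma)=\frac1n\sum_{\ell=1}^n\sum_k\int_0^{R^\ell}\!\sigma(t,k\mid H^\ell_{t-})\,N_k^\ell(\dd t),\qquad
\mathbb I_m(\sigma)=\frac1n\sum_{\ell=1}^n\sum_k\int_0^{R^\ell}\!\sigma(t,k\mid H^\ell_{t-})\,\dd t.
\]
Both are observable, since the integrands vanish after absorption.

A \emph{dictionary} $\mathcal G_m$ is a countable set of measurable functions $g:\Omega_m\to[0,B]$ with weights $\Gamma(g)\geq1$ such that $\sum_ge^{-\Gamma(g)}\leq1$. We require that it contains the zero function, with $\Gamma(0)=1$. Put
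\[
\rho_m(u)=(1+KB\theta)\Big(\sqrt{2w_mu/n}+u/n\Big),\qquad \pen(g)=\rho_m(\Gamma(g)).
\]
A candidate $g$ is checked against a rival $g'$ by comparing observed and expected numbers of jumps where the two disagree. With $\sigma=\operatorname{sign}(g'-g)$, let
\[
D(g,g')=\mathbb N_m(\sigma)-\mathbb I_m(\sigma g),\qquad
\crit(g)=\sup_{g'\in\mathcal G_m}\{D(g,g')-\pen(g')\}+\pen(g).
\]
Taking $g'=g$ shows that $\crit(g)\geq0$.

\begin{definition}
For $m\leq\log n$, let $\hat\lambda_m$ be the first element of $\mathcal G_m$, in a fixed enumeration, that minimizes $\crit$ to within $1/n$. For $m>\log n$, let $\hat\lambda_m=0$. The \emph{full-history estimator} $\hat p(t\mid H_s)$ is the distribution at time $t$ of the jump process that continues $H_s$ with intensity $\hat\lambda=\sum_m\hat\lambda_m$.
\end{definition}

As with the Aalen--Johansen estimator, rates are fitted from occurrences and exposures and then propagated forward. Here the propagation takes place on the space of histories.

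\section{Rates of convergence}\label{sec:rates}

We first bound the risk for an arbitrary dictionary and an arbitrary process. We then use the hidden structure to construct a dictionary that is small enough.

\subsection{Results}

\begin{proposition}[Oracle inequality]\label{prop:oracle}
Under Assumptions~\ref{ass:int} and~\ref{ass:cens}, for $n\geq3$,
\[
\risk(\hat p)\leq2\sum_{m\geq1}\E\|\lambda_m-\hat\lambda_m\|_m
\leq C\sum_{m\geq1}\inf_{g\in\mathcal G_m}\bigg\{\|\lambda_m-g\|_m+\sqrt{\frac{w_m\Gamma(g)}{n}}\bigg\}+\frac{C\log n}{n}.
\]
\end{proposition}

The factor $w_m$ matters: it makes rich dictionaries affordable for long, and hence rare, histories.

Let $\mathcal F_m(\beta,C_0)$ be the set of real functions on $[0,\theta]^m\times[0,1]^d$ of the form
\begin{equation}\label{eq:prod}
f(t_1,\dots,t_m,x)=F_1(t_1,x)\cdots F_m(t_m,x),\qquad \|F_i\|_\beta\leq C_0.
\end{equation}
Here $F_i(t,x)$ is a bounded linear operator from $\mathbb B_i$ to $\mathbb B_{i-1}$, where $\mathbb B_0=\mathbb B_m=\mathbb R$ and the other $\mathbb B_i$ are arbitrary Banach spaces.

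\begin{proposition}[Product form]\label{prop:prod}
There is a constant $C_0=C_0(\beta,A,B,\theta,d)$ such that, for every law in $\mathcal P(\beta,A)$, every $m$ and every walk, $a_m$ and $b_m$ are restrictions of functions in $\mathcal F_m(\beta,C_0)$.
\end{proposition}

A finite set $\mathcal N$ is called an \emph{$\varepsilon$-net} for a class if each $f$ in the class satisfies $\sup_x\int_{S_m}|f-\tilde f|\leq\varepsilon$ for some $\tilde f\in\mathcal N$.

\begin{proposition}[Entropy]\label{prop:ent}
For all integers $m,L\geq1$, there are $\varepsilon$-nets $\mathcal N$ as follows.
\begin{enumerate}
\item[(a)] For $\mathcal F_m(\beta,C_0)$ with $d\geq1$,
\[
\varepsilon\leq C^mm^{-m}2^{-\beta L},\qquad \log|\mathcal N|\leq C^m2^{(d+1)L}.
\]
\item[(b)] For $\mathcal F_m(\beta,C_0)$ with $d=0$,
\[
\varepsilon\leq C^mm^{-m}2^{-\beta L}(1+L/m)^{m/2},\qquad \log|\mathcal N|\leq C^mL2^L(1+L/m^2)^m.
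\]
\item[(c)] For the densities $a_m$ and $b_m$, along any walk, of all laws in $\mathcal P_0$,
\[
\varepsilon\leq C^mm^{-m}2^{-L},\qquad \log|\mathcal N|\leq C^mL\Big(1+\frac{L}{m\log(1+L)}\Big)^m.
\]
\end{enumerate}
The constant $C$ does not depend on $L$ and is uniform for $\beta$ in compact sets of non-integers.
\end{proposition}

We turn nets for the densities into candidates for the intensity by taking ratios. Write $[a/b]$ for $a/b$ truncated to $[0,B]$ if $b>0$, and for $0$ otherwise. For all real $\tilde a$ and $\tilde b$,
\begin{equation}\label{eq:ratio}
b_m\big|\lambda_m-[\tilde a/\tilde b]\big|\leq|a_m-\tilde a|+B|b_m-\tilde b|.
\end{equation}
Indeed, if $\tilde b\leq0$, the left side is at most $Bb_m\leq B|b_m-\tilde b|$. If $\tilde b>0$ and $g=[\tilde a/\tilde b]>\lambda_m$, then $g\tilde b\leq\tilde a$, and so $b_m(g-\lambda_m)\leq g(b_m-\tilde b)+\tilde a-a_m$. The case $g<\lambda_m$ is symmetric. Because of~\eqref{eq:ratio}, no density or rate has to be bounded away from zero.

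For a net $\mathcal N$, let $\mathcal G(\mathcal N)$ be the set of functions on $\Omega_m$ that, along each walk, equal $[\tilde a/\tilde b]$ for some $\tilde a,\tilde b\in\mathcal N$. Then $\log|\mathcal G(\mathcal N)|\leq2K^{m+1}\log|\mathcal N|$. From now on, $\mathcal G_m$ is the union of $\{0\}$ and the following finite sets:
\begin{itemize}
\item the sets $\mathcal G(\mathcal N)$ for the nets of Proposition~\ref{prop:ent} with rational $\beta$ and integer $C_0$ and $L$;
\item the singletons $\{g\}$, where $g$ is, along each walk, a polynomial with rational coefficients truncated to $[0,B]$.
\end{itemize}
Label each of these sets by five positive integers $i_1,\dots,i_5$. The first gives its type. The others give the numerator and denominator of $\beta$, $C_0$ and $L$, or a serial number, and unused entries equal one. The members of a set $\mathcal G$ receive the weight $1+\log|\mathcal G|+2\sum_k\log(1+i_k)$, and the smallest weight is kept in case of repetition. This defines a dictionary that depends on neither $\beta$ nor $A$.

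\begin{theorem}[Rates of convergence]\label{thm:upper}
The full-history estimator satisfies $\risk(\hat p)\to0$ for every law that obeys Assumptions~\ref{ass:int} and~\ref{ass:cens}. Moreover, for all $\beta$, $A$ and $n\geq3$:
\begin{enumerate}
\item[(a)] if $d\geq1$, then $\sup_{\mathcal P(\beta,A)}\risk(\hat p)\leq Cn^{-\beta/(2\beta+d+1)}$;
\item[(b)] if $d=0$, then $\sup_{\mathcal P(\beta,A)}\risk(\hat p)\leq n^{-\beta/(2\beta+1)}\exp\{C(\log n)^{1/3}\}$;
\item[(c)] $\sup_{\mathcal P_0}\risk(\hat p)\leq n^{-1/2}\exp\{C(\log n/\log\log n)^{1/2}\}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The proof bounds the total variation distance between the fitted and the true conditional laws of the whole future. At $s=0$, it bounds the distance between the laws of $Z$ given $(X,Z_0)$. Conditioning both laws on a further statistic at most doubles the expected distance. One fit therefore gives, at the stated rates, the occupation probabilities given $X$, $Z_0$ and any internal covariate. These estimates are mutually coherent, since they come from one law.
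\end{remark}

\begin{remark}
Parts (a) and (b) use the hidden chain only through Proposition~\ref{prop:prod}, so they hold whenever the densities have the form~\eqref{eq:prod}. This covers smooth inhomogeneous semi-Markov processes. For $d=0$, their densities are products of factors $\kappa(t_{i-1},t_i)$, each a transition density or a survival function. Suppose that $t\mapsto\kappa(\cdot,t)$ extends to a $\beta$-H\"older map from $[0,\theta]$ into the H\"older space $C^\beta[0,\theta]$. Then~\eqref{eq:prod} holds with $\mathbb B_i=C^\beta[0,\theta]$ and inner factors $F_i(t)u=u(t)\kappa(\cdot,t)$.
\end{remark}

\subsection{Entirely random censoring}

Suppose that $d=0$ and that $R$ is independent of $Z$, with $G(t)=\P(R\geq t)$. For known $\beta$, the search over a dictionary can then be replaced by an occurrence--exposure ratio.

Let $\mathcal V_{m,L}$ be the space of piecewise polynomials defined in~\eqref{eq:V} below, with $2^L\asymp n^{1/(2\beta+1)}$. Let $(e_i)$ consist of an orthonormal basis of $\mathcal V_{m,L}$ in $L_2(S_m)$ for each walk. Given an estimator $\hat G:[0,\theta]\to[\delta,1]$ that is independent of the data, and which we evaluate at $t_m$, put
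\[
\hat a_m=\sum_i\mathbb N_m(e_i/\hat G)\,e_i,\qquad \hat b_m=\sum_i\mathbb I_m(e_i/\hat G)\,e_i.
\]
Define $\tilde p$ like $\hat p$, but with $\hat\lambda_m=[\hat a_m/\hat b_m]$ for $m\leq\log n$.

\begin{proposition}\label{prop:closed}
For laws in $\mathcal P(\beta,A)$ with such censoring,
\[
\risk(\tilde p)\leq n^{-\beta/(2\beta+1)}\exp\{C(\log n)^{1/3}\}+C\,\E\sup_t|\hat G(t)-G(t)|.
\]
\end{proposition}

If $Z_0$ is never absorbing, then $\P(\tau>\theta)\geq e^{-B\theta}$. The Kaplan--Meier estimator of $G$ from a separate half of the sample, truncated below at $\delta$, then makes the last term $O(n^{-1/2})$ \citep{BLM}.

\section{Minimax optimality}\label{sec:opt}

This section shows that no estimator improves on Theorem~\ref{thm:upper}, even without censoring. Subsection~\ref{sub:prelim} reduces prediction to learning a hidden switch, and Subsection~\ref{sub:lower} states the lower bounds. We fix $s\in(0,\theta)$ and take $R=\theta$.

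\subsection{Preliminaries}\label{sub:prelim}

Fix a walk $(j_0,\dots,j_{m+1})$. A \emph{switch model} is a family of laws of the following form, indexed by $\omega\in\{-1,1\}^I$ for a finite set $I$. The process starts in $j_0$ and makes its first $m$ jumps along the walk, at times $T_1<\dots<T_m$. The joint law of $X$ and these times does not depend on $\omega$, and $U=(T_1,\dots,T_m,X)$ has Lebesgue density $f$ on $S_m\times[0,1]^d$. An unobserved switch $\xi\in\{0,1\}$ satisfies
\[
\P(\xi=1\mid U)=\frac{1+v_\omega(U)}{2},\qquad v_\omega=\sum_{i\in I}\omega_iv_i,\qquad |v_\omega|\leq\frac12.
\]
If $\xi=0$, the process stays in $j_m$. If $\xi=1$, it moves to $j_{m+1}$ at rate $B$ and stays there.

The functions $v_i$ will overlap heavily, so the absolute error does not split into a sum over $i$. The next lemma deals with this.

\begin{lemma}\label{lem:switch}
Consider a switch model with $n\int fv_i^2\leq1/12$ for all $i$. Let $W\subset S_m\times[0,1]^d$ be a set of positive volume $|W|$ on which $t_m<s$. Suppose that, for all real $(z_i)$,
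\[
\frac1{|W|}\int_W\Big(\sum_iz_iv_i\Big)^2\geq\underline v^2\sum_iz_i^2,\qquad \sup_W\sum_iv_i^2\leq\bar v^2.
\]
Then every estimator $\check p$ satisfies
\[
\max_\omega\E_\omega\big\|\check p(\theta\mid H_s)-p(\theta\mid H_s)\big\|_1\geq c\,|W|\,\inf_Wf\;\frac{(|I|\underline v^2)^{3/2}}{\bar v^2}.
\]
\end{lemma}

\subsection{Lower bounds}\label{sub:lower}

For a class $\mathcal P$, let $\mathcal R_n(\mathcal P)=\inf_{\check p}\sup_{\mathcal P}\risk(\check p)$ be the minimax risk.

\begin{theorem}[Minimax rates]\label{thm:lower}
Suppose that $\mathcal E$ contains a cycle, and let $A>0$. For all sufficiently large $n$:
\begin{enumerate}
\item[(a)] if $d\geq1$, then $c\leq n^{\beta/(2\beta+d+1)}\,\mathcal R_n(\mathcal P(\beta,A))\leq C$;
\item[(b)] if $d=0$, then
\[
c(\log n)^{1/3}\leq\log\big\{n^{\beta/(2\beta+1)}\,\mathcal R_n(\mathcal P(\beta,A))\big\}\leq C(\log n)^{1/3};
\]
\item[(c)] in the homogeneous case,
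\[
c\Big(\frac{\log n}{\log\log n}\Big)^{1/2}\leq\log\big\{n^{1/2}\,\mathcal R_n(\mathcal P_0)\big\}\leq C\Big(\frac{\log n}{\log\log n}\Big)^{1/2}.
\]
\end{enumerate}
The lower bounds hold already for uncensored data and the single pair of times $(s,\theta)$.
\end{theorem}

The theorem applies, for instance, to the illness--death model with recovery. The lower bound in (a) uses four hidden states and a past with one jump, so the whole class is no harder than this simple submodel. In (b) and (c), the least favorable pasts have a growing number of jumps, of order $(\log n)^{1/3}$ and $(\log n/\log\log n)^{1/2}$, respectively.

\begin{remark}
Ordinary smoothness cannot replace the product form. For fixed $m$, the construction used for (a) may be carried out with bumps in all $m$ jump times. The resulting intensities are $\beta$-H\"older in the past, and Lemma~\ref{lem:switch} gives a lower bound of order $n^{-\beta/(2\beta+d+m)}$. Since $m$ is arbitrary, no polynomial rate holds under that condition alone.
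\end{remark}

\appendix

\section{Proofs of the oracle inequality and the product form}\label{appA}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
Condition on the data and on $H_s$. Continue $H_s$ once with intensity $\lambda$ and once with $\hat\lambda$, by thinning the same Poisson random measures \citep{BM}. While the two paths agree, they separate at rate $\sum_k|\lambda-\hat\lambda|(u,k\mid H_{u-})$. The probability that they ever separate is thus at most
\[
\E\bigg[\int_s^\theta\sum_k|\lambda-\hat\lambda|(u,k\mid H_{u-})\,\dd u\;\bigg|\;H_s,\ \text{data}\bigg].
\]
Taking expectations gives the first inequality. This step holds for any bounded $\hat\lambda$.

Now fix $m\leq\log n$, and define a measure $\pi$ on $\Omega_m$ by $\pi(\sigma)=\E\,\mathbb I_m(\sigma)$. Assumption~\ref{ass:cens} gives
\[
\E\,\mathbb N_m(\sigma)=\pi(\sigma\lambda_m),\qquad \delta\|\sigma\|_m\leq\pi|\sigma|\leq\|\sigma\|_m.
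\]
Hence $\bar D(g,g'):=\E D(g,g')=\pi\{\operatorname{sign}(g'-g)(\lambda_m-g)\}$, and therefore
\begin{equation}\label{eq:Dbar}
\bar D(g,g')\leq\pi|\lambda_m-g|,\qquad \bar D(g,g')+\bar D(g',g)=\pi|g-g'|.
\end{equation}
The statistic $D(g,g')$ is an average of independent terms that are bounded by $1+KB\theta$ and vanish unless $N(\theta)\geq m-1$. By~\eqref{eq:w} and Bernstein's inequality, $\P(|D-\bar D|>\rho_m(u))\leq2e^{-u}$ for each pair. Apply this with $u+\Gamma(g)+\Gamma(g')$ in place of $u$, sum over all pairs, and use that $\rho_m$ is subadditive. We obtain a random variable $\zeta\geq0$ with $\P(\zeta>u)\leq2e^{-u}$ such that
\[
|D(g,g')-\bar D(g,g')|\leq\pen(g)+\pen(g')+\rho_m(\zeta)\qquad\text{for all }g,g'.
\]
For any $g\in\mathcal G_m$, it follows that
\begin{align*}
\crit(g)&\leq\pi|\lambda_m-g|+2\pen(g)+\rho_m(\zeta),\\
\bar D(\hat\lambda_m,g)&\leq\crit(\hat\lambda_m)+2\pen(g)+\rho_m(\zeta).
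\end{align*}
Since $\crit(\hat\lambda_m)\leq\crit(g)+1/n$, the triangle inequality and~\eqref{eq:Dbar} yield
\[
\pi|\lambda_m-\hat\lambda_m|\leq3\pi|\lambda_m-g|+4\pen(g)+2\rho_m(\zeta)+1/n.
\]
By concavity, $\E\rho_m(\zeta)\leq\rho_m(2)\leq2\pen(g)$. Consequently,
\begin{equation}\label{eq:sel}
\delta\,\E\|\lambda_m-\hat\lambda_m\|_m\leq3\|\lambda_m-g\|_m+8\pen(g)+1/n.
\end{equation}

If $\Gamma(g)\leq nw_m$, then $\pen(g)\leq C\sqrt{w_m\Gamma(g)/n}$. Otherwise $w_m\leq\sqrt{w_m\Gamma(g)/n}$, and we apply~\eqref{eq:sel} to the zero function instead, using $\|\lambda_m\|_m\leq B\theta w_m$. In both cases,
\[
\E\|\lambda_m-\hat\lambda_m\|_m\leq C\Big\{\|\lambda_m-g\|_m+\sqrt{w_m\Gamma(g)/n}+1/n\Big\}.
\]
Finally, the terms with $m>\log n$ contribute at most $B\theta n^{-1}\sum_me^mw_m\leq C/n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:prod}]
We regard kernels as operators on the bounded measurable functions on $\mathcal Y$, and we suppress $x$ where possible. Let $\Pi_j$ be multiplication by the indicator of $\{\varphi=j\}$, and let $Q^0=\sum_j\Pi_jQ\Pi_j$. Let $V$ solve $\partial_tV=VQ^0$ with $V(0)=\mathrm{Id}$, that is,
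\[
V(t,x)=\mathrm{Id}+\sum_{k\geq1}\int_{0<u_1<\dots<u_k<1}tQ^0(tu_1,x)\cdots tQ^0(tu_k,x)\,\dd u.
\]
The maps $(t,x)\mapsto tQ^0(tu,x)$ have $\beta$-norm at most $C$, uniformly in $u\in[0,1]$. Leibniz' rule gives $\|FF'\|_\beta\leq C\|F\|_\beta\|F'\|_\beta$ for any two maps $F$ and $F'$. The $k$th term of the series thus has $\beta$-norm at most $C^k/k!$, so $\|V\|_\beta\leq C$. The inverse $V^{-1}$ is given by the same series with $-Q^0$ and the order of the factors reversed, so it obeys the same bound. Both commute with every $\Pi_j$.

The operator $V(u)^{-1}V(t)$ is the transition kernel of $Y$ from time $u$ to time $t$, killed at the first jump of $Z$. Put $J_{jk}=V\Pi_jQ\Pi_kV^{-1}$. The Markov property of $Y$ gives
\begin{align*}
b_m&=\alpha\,J_{j_0j_1}(t_1)\cdots J_{j_{m-2}j_{m-1}}(t_{m-1})\,V(t_m)\Pi_{j_{m-1}}\mathbf 1,\\
a_m&=\alpha\,J_{j_0j_1}(t_1)\cdots J_{j_{m-2}j_{m-1}}(t_{m-1})\,V(t_m)\Pi_{j_{m-1}}Q(t_m)\Pi_{j_m}\mathbf 1.
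\end{align*}
The right sides are defined on all of $[0,\theta]^m\times[0,1]^d$. After $\alpha$ is absorbed into the first factor, they have the form~\eqref{eq:prod}.
\end{proof}

\section{Proofs of the rates}\label{appB}

We use repeatedly that $|S_m|=\theta^m/m!$ and $w_m$ are at most $C^mm^{-m}$. We also use that a ball in a normed space of dimension $k$ is covered by $(3/\eta)^k$ balls of $\eta$ times its radius, for $\eta\leq1$.

\begin{proof}[Proof of Proposition~\ref{prop:ent}]
In (a) and (b), we rescale time so that $\theta=1$.

\emph{(a)} Approximate $F_i$ by its Taylor polynomial of degree $r$ on each dyadic cube of side $2^{-l}$ in $[0,1]^{1+d}$. Let $F_i^{(0)}$ be the approximation at level $0$, and $F_i^{(l)}$ the difference between those at levels $l$ and $l-1$. Then $F_i=\sum_lF_i^{(l)}$ and $\sup\|F_i^{(l)}\|\leq C2^{-\beta l}$. Hence
\[
f=\sum_{l\in\{0,1,\dots\}^m}f_l,\qquad f_l=F_1^{(l_1)}(t_1,x)\cdots F_m^{(l_m)}(t_m,x).
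\]
Put $u=\max_il_i$, $v=\sum_il_i-u$ and $y=u+3v/4$. The real function $f_l$ is a polynomial on each of $2^{(d+1)u+v}$ fixed boxes. Its degree is at most $r$ in each $t_i$ and at most $mr$ in each coordinate of $x$. It therefore lies in a linear space $\mathcal W_l$ that does not depend on $f$ or on the spaces $\mathbb B_i$. Since $d\geq1$,
\[
\dim\mathcal W_l\leq C^m2^{(d+1)y-v/2},\qquad \sup|f_l|\leq C^m2^{-\beta y-\beta v/4}.
\]

If $y>L$, replace $f_l$ by zero. If $y\leq L$, replace it by a point from a cover of this ball in $\mathcal W_l$ with relative accuracy $2^{-(\beta+1)(L-y)}$. The total error in supremum norm and the logarithm of the number of choices are at most
\[
C^m2^{-\beta L}\sum_l2^{-(\beta\wedge1)|L-y|-\beta v/4}
\qquad\text{and}\qquad
C^m\sum_{l:\,y\leq L}(1+L-y)\,2^{(d+1)y-v/2},
\]
respectively. A vector $l$ is determined by the position of a largest entry, the value $u$, and the other $m-1$ entries. We sum first over $u$, which gives geometrically decaying series. We then sum over the other entries, using $\sum2^{-cv}=(1-2^{-c})^{-(m-1)}$. The two displayed quantities are thus at most $C^m2^{-\beta L}$ and $C^m2^{(d+1)L}$. Multiplying the first by $|S_m|$ proves (a).

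\emph{(b)} Here both orthogonality and the ordering of the jump times are needed. At level $l\geq0$, divide $[0,1]$ into $m2^l$ equal intervals. Let $P_l$ be the orthogonal projection in $L_2$ onto the piecewise polynomials of degree at most $r$ on that partition. Put $\Delta_0=P_0$ and $\Delta_l=P_l-P_{l-1}$, and let $z_0=1$ and $z_l=m2^l$ for $l\geq1$.

The operator $P_l$ acts on each interval separately and reproduces polynomials. It is bounded in supremum norm by a constant depending only on $r$, also for functions with values in a Banach space. Therefore $\sup\|\Delta_lF_i\|\leq Cz_l^{-\beta}$. With $z(l)=\prod_iz_{l_i}$, multilinearity gives
\[
f=\sum_lf_l,\qquad f_l=(\Delta_{l_1}\otimes\dots\otimes\Delta_{l_m})f,\qquad \sup|f_l|\leq C^mz(l)^{-\beta}.
\]
Let $\mathcal C$ be the union of the level-zero cubes whose indices are non-decreasing. It contains $S_m$ and consists of $\binom{2m-1}{m}\leq4^m$ cubes, so $|\mathcal C|\leq(4/m)^m$. The $f_l$ are orthogonal on each cube. Define
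\begin{equation}\label{eq:V}
\mathcal V_{m,L}=\sum_{l:\,z(l)\leq2^L}\operatorname{range}(\Delta_{l_1}\otimes\dots\otimes\Delta_{l_m}),\quad\text{restricted to }\mathcal C.
\end{equation}

Let $\gamma=\min\{m/L,\beta,1\}$. Then $2^{\gamma L}\leq2^m$ and $\sum_{l\geq1}2^{-\gamma l}\leq2/\gamma\leq C(1+L/m)$. Consequently,
\begin{align*}
\sum_{z(l)>2^L}z(l)^{-2\beta}
&\leq2^{-(2\beta-\gamma)L}\sum_lz(l)^{-\gamma}
\leq2^{-2\beta L}\,2^m\Big(1+\frac2\gamma\Big)^m,\\
\sum_{z(l)\leq2^L}2^{l_1+\dots+l_m}
&\leq2^{(1+\gamma)L}\sum_l\frac{2^{l_1+\dots+l_m}}{z(l)^{1+\gamma}}
\leq2^L\,2^m\Big(1+\frac{2}{m\gamma}\Big)^m.
\end{align*}
On each cube, the $l$th range in~\eqref{eq:V} has dimension at most $(r+1)^m2^{l_1+\dots+l_m}$. The projection $f^L$ of $f$ onto $\mathcal V_{m,L}$ therefore satisfies
\begin{equation}\label{eq:approx}
\|f-f^L\|_{L_2(\mathcal C)}\leq C^mm^{-m/2}2^{-\beta L}(1+L/m)^{m/2},\qquad
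\dim\mathcal V_{m,L}\leq C^m2^L(1+L/m^2)^m.
\end{equation}
Moreover, $f^L$ lies in the $L_2(\mathcal C)$-ball of radius $C_0^m|\mathcal C|^{1/2}$. Cover this ball in $\mathcal V_{m,L}$ with relative accuracy $2^{-\beta L}$. The Cauchy--Schwarz inequality on $S_m$ now gives (b).

\emph{(c)} Write $Q=B(P-\mathrm{Id})$ with a Markov kernel $P$, and let $u_i=t_i-t_{i-1}$ with $t_0=0$. In the notation of Appendix~\ref{appA}, the killed transition kernel over a period $u$ is $e^{-Bu}\exp(Bu\sum_j\Pi_jP\Pi_j)$. Expanding the exponentials shows that both $a_m/B^m$ and $b_m/B^{m-1}$ have the form
\[
\sum_{k\in\{0,1,\dots\}^m}\gamma_k\prod_{i=1}^me^{-Bu_i}\frac{(Bu_i)^{k_i}}{k_i!},\qquad 0\leq\gamma_k\leq1.
\]
The products are the joint probabilities of independent Poisson variables whose sum has mean at most $B\theta$. Let $q$ be the least integer with $(B\theta)^q/q!\leq2^{-L}$, so that $q\leq CL/\log(1+L)$. Drop the terms with $\sum_ik_i>q$, and round the remaining $\gamma_k$ to multiples of $2^{-L}$. This changes the sum by at most $2^{1-L}$ everywhere on $S_m$. The number of remaining coefficients is $\binom{q+m}{m}\leq e^m(1+q/m)^m$, which proves (c).
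\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For each fixed $m$, the truncated polynomials approximate $\lambda_m$ in $\|\cdot\|_m$. The $m$th infimum in Proposition~\ref{prop:oracle} therefore tends to zero. It is bounded by its value at $g=0$, which is at most $B\theta w_m+\sqrt{w_m}$ and hence summable. Dominated convergence gives consistency.

For the rates we may assume that $n$ is large. In (a) and (b), choose $L$ with $2^L\asymp n^{1/(2\beta+d+1)}$. Let $\beta'$ be the largest multiple of $1/\lceil\log n\rceil$ not exceeding $\beta$. Then $\beta'$ lies in a fixed compact subset of $(r,r+1)$, and $2^{-\beta'L}\leq C2^{-\beta L}$. Also, $\mathcal F_m(\beta,C_0)\subset\mathcal F_m(\beta',C_1)$ for a fixed integer $C_1$. The dictionary therefore contains $\mathcal G(\mathcal N)$ for a net that satisfies the bounds of Proposition~\ref{prop:ent} for the true $\beta$. In (c), choose $2^L\asymp n^{1/2}$.

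In all cases the labels add $O(\log\log n)$ to the weights. Propositions~\ref{prop:oracle} and~\ref{prop:prod} and inequality~\eqref{eq:ratio} give
\begin{equation}\label{eq:master}
\risk(\hat p)\leq\sum_{m\geq1}C^m\bigg\{\varepsilon_m+\sqrt{\frac{m^{-m}\log|\mathcal N_m|}{n}}\bigg\}+C\sqrt{\frac{\log\log n}{n}},
\end{equation}
where $\mathcal N_m$ is the $m$th net and $\varepsilon_m$ its accuracy. By Proposition~\ref{prop:ent}, the sum is at most
\begin{align*}
&n^{-\beta/(2\beta+d+1)}\sum_mC^mm^{-m/2} &&\text{in case (a)},\\
&n^{-\beta/(2\beta+1)}\sqrt L\,\sum_mC^m\Big(\frac1m+\frac{L}{m^3}\Big)^{m/2} &&\text{in case (b)},\\
&n^{-1/2}\sqrt L\,\sum_mC^m\Big(\frac1m+\frac{L}{m^2\log(1+L)}\Big)^{m/2} &&\text{in case (c)}.
\end{align*}
The first series converges. For $y\geq1$ and $k\in\{2,3\}$, we have
\[
\sum_m\Big(\frac{Cy}{m}\Big)^{km/2}\leq\bigg(\sum_m\frac{(Cy)^m}{m!}\bigg)^{k/2}\leq e^{2Cy},
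\]
and hence $\sum_mC^m(1/m+y^k/m^k)^{m/2}\leq e^{Cy}$ with a new constant. Take $k=3$ and $y=L^{1/3}$ in (b), and $k=2$ and $y^2=L/\log(1+L)$ in (c). Since $L\asymp\log n$, the factor $\sqrt L$ and the last term of~\eqref{eq:master} are absorbed.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:closed}]
Condition on $\hat G$ and fix a walk. The means of $\hat a_m$ and $\hat b_m$ are the projections in $L_2(S_m)$ of $a_mG/\hat G$ and $b_mG/\hat G$ onto $\mathcal V_{m,L}$. Each coefficient of $\hat a_m$ has variance at most $\int e_i^2a_m/(n\delta^2)\leq B^m/(n\delta^2)$. By the Cauchy--Schwarz inequality in time, each coefficient of $\hat b_m$ has variance at most $\theta B^{m-1}/(n\delta^2)$. Therefore
\[
\E\int_{S_m}|\hat a_m-a_m|\leq|S_m|^{1/2}\bigg\{\operatorname{dist}_{L_2(S_m)}(a_m,\mathcal V_{m,L})+\sqrt{\frac{C^m\dim\mathcal V_{m,L}}{n}}\bigg\}+C^m|S_m|\,\E\sup|\hat G-G|,
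\]
and the same holds for $b_m$. Insert~\eqref{eq:approx}, and apply~\eqref{eq:ratio} and the first inequality of Proposition~\ref{prop:oracle}. The sum over $m\leq\log n$ is bounded as in case (b) above, and the remaining terms contribute at most $C/n$.
\end{proof}

\section{Proofs of optimality}\label{appC}

\begin{proof}[Proof of Lemma~\ref{lem:switch}]
Revealing $\xi$ on $\{T_m\leq\theta\}$ can only increase Kullback--Leibler divergences. If two sign vectors differ only in coordinate $i$, the divergence between the corresponding laws of $\xi$ given $U$ is at most $(2v_i)^2/(1-1/4)=16v_i^2/3$. The divergence between the laws of the samples is then at most $4/9$. By Pinsker's inequality, their total variation distance is at most $1/2$. Under the uniform prior on $\omega$, every guess of $\omega_i$ is thus wrong with probability at least $1/4$.

Let $\omega'$ be a draw from the posterior, conditionally independent of $\omega$ given the data. Then $\E(\omega_i-\omega_i')^2\geq1$ for every $i$. Let $\Xi$ be the value of $v_\omega-v_{\omega'}$ at an independent uniform point of $W$. The first hypothesis on $W$ gives $\E\,\Xi^2\geq|I|\underline v^2$. Both $\omega$ and $\omega'$ are uniformly distributed, so $\E\,\Xi^4\leq16\cdot3\,\bar v^4$. By H\"older's inequality,
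\begin{equation}\label{eq:holder}
\E|\Xi|\geq\frac{(\E\,\Xi^2)^{3/2}}{(\E\,\Xi^4)^{1/2}}\geq\frac{(|I|\underline v^2)^{3/2}}{7\,\bar v^2}.
\end{equation}

On the event $\{N(s)=m\}$, the past $H_s$ is described by $U$. Under every $\omega$, its density on $W$ is at least $e^{-Bs}f$. With $y=(1+v_\omega)/2$ and $\kappa=e^{-B(s-t_m)}$,
\[
1-p_{j_m}(\theta\mid H_s)=\big(1-e^{-B(\theta-s)}\big)\frac{y\kappa}{1-y+y\kappa}.
\]
The derivative of the right side in $y$ is at least $(1-e^{-B(\theta-s)})e^{-Bs}$. The targets under $\omega$ and $\omega'$ thus differ by at least $c|v_\omega-v_{\omega'}|$ on $W$. Since $(\text{data},\omega)$ and $(\text{data},\omega')$ have the same law, the triangle inequality bounds the Bayes risk from below by $c\,|W|\inf_Wf\;\E|\Xi|$. Now apply~\eqref{eq:holder}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The upper bounds are those of Theorem~\ref{thm:upper}. Since $\mathcal E$ contains a cycle, walks of every length exist. In each case we construct a switch model inside the class and apply Lemma~\ref{lem:switch}.

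\emph{(a)} Let $m=1$, let $X$ be uniform, and let the first jump occur at rate $B$. Put $W=(0,s)\times[0,1]^d$ and $h=n^{-1/(2\beta+d+1)}$. Fix a non-zero smooth function $\psi$ supported in the open unit cube, and a small constant $\eta>0$. Let $v_i=\eta h^\beta\psi(\cdot/h-i)$, where $i$ indexes the cubes of the grid of mesh $h$ that lie inside $W$.

The hidden chain has four states. From the initial state it jumps to the state with $\xi=1$ at rate $B(1+v_\omega(t,x))/2$, and to the state with $\xi=0$ at rate $B(1-v_\omega(t,x))/2$. From the former it jumps to the final state at rate $B$. For small $\eta$, these laws belong to $\mathcal P(\beta,A)$ and $n\int fv_i^2\leq1/12$. The supports are disjoint, so we may take $|I|\underline v^2\geq ch^{2\beta}$ and $\bar v^2\leq Ch^{2\beta}$. The lemma gives the lower bound $ch^\beta$.

\emph{(b)} Let $L$ be the least integer with $2^{(2\beta+1)L}\geq3n$. An integer $m\leq L^{1/3}$ is chosen at the end. Take a compactly supported wavelet $\psi\in C^{r+1}(\mathbb R)$ such that the functions $2^{l/2}\psi(2^l\cdot-k)$ are orthonormal \citep{Daubechies}. Take also a smooth, compactly supported function $\chi\geq|\psi|$. Let $W_i=((i-1)s/m,is/m)$ and $W=W_1\times\dots\times W_m$. Let $\mathcal K_{i,l}$ be the set of integers $k$ for which $\psi(2^l\cdot-k)$ is supported in $W_i$.

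The first $m$ jumps occur at rate $B$, so that $f=B^me^{-Bt_m}$. The hidden state contains a list of records, one for each jump so far. If the $i$th jump occurs at time $t$, it appends the record $(l,k,\varsigma)$, where $1\leq l\leq L$, $k\in\mathcal K_{i,l}$ and $\varsigma=\pm1$, with probability
\[
\tfrac12\,\eta\,2^{-\beta l}\big\{\chi(2^lt-k)+\varsigma\,\psi(2^lt-k)\big\}.
\]
With the remaining probability it appends a blank.

We check that this mechanism is smooth. At each level, a bounded number of the supports overlap. The level-$l$ part of the probability vector thus has a $\nu$th derivative of $\ell_1$-norm at most $C\eta2^{(\nu-\beta)l}$, for $0\leq\nu\leq r+1$. These bounds are summable over $l$ for $\nu\leq r$. Since $r<\beta<r+1$, we also have
\[
\sum_{l\geq1}\min\big\{2^{(r-\beta)l},\,2^{(r+1-\beta)l}|t-t'|\big\}\leq C|t-t'|^{\beta-r}.
\]
The non-blank probabilities therefore sum to at most $C\eta$, and the whole probability vector has $[\,\cdot\,]_\beta\leq C\eta$ in $\ell_1$, uniformly in $m$ and $L$.

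Let $\mathcal L$ be the set of integer vectors $l$ with $\sum_il_i=L$ and $l_i\geq L/(2m)$ for all $i$. Let $I$ be the set of pairs $(l,k)$ with $l\in\mathcal L$ and $k_i\in\mathcal K_{i,l_i}$ for all $i$. At the $m$th jump, the switch is set to one with probability $(1+\gamma)/2$. Here $\gamma=\frac12\omega_{l,k}\prod_i\varsigma_i$ if the records are $(l_i,k_i,\varsigma_i)$ with $(l,k)\in I$, and $\gamma=0$ otherwise. This splits each probability in constant proportions, which does not change $\ell_1$-norms. Hence $[Q]_\beta\leq CB\eta$, and the laws belong to $\mathcal P(\beta,A)$ for a small constant $\eta$. We also require $B\eta^2\leq1$. Averaging over the records gives a switch model with
\[
v_{l,k}=\tfrac12\,\eta^m\,2^{-\beta L}\prod_{i=1}^m\psi(2^{l_i}t_i-k_i).
\]

These functions are supported in $W$ and orthogonal, with $\int v_{l,k}^2=\frac14\eta^{2m}2^{-(2\beta+1)L}$. In particular, $n\int fv_{l,k}^2\leq1/12$. For large $n$ and $l\in\mathcal L$, we have $|\mathcal K_{i,l_i}|\geq c2^{l_i}/m$, because $l_i\geq L^{2/3}/2$. Thus $|I|\geq c^mm^{-m}2^L|\mathcal L|$. Using $|W|=(s/m)^m$ and the bounded overlap, we may take
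\[
|I|\underline v^2\geq c^m2^{-2\beta L}|\mathcal L|,\qquad \bar v^2\leq C^m2^{-2\beta L}|\mathcal L|.
\]
The entries $l_1,\dots,l_{m-1}$ may be chosen freely in $[L/(2m),L/m]$, so $|\mathcal L|\geq(L/(4m))^{m-1}$. The lemma now gives
\[
\mathcal R_n(\mathcal P(\beta,A))\geq c^mm^{-m}2^{-\beta L}|\mathcal L|^{1/2}\geq2^{-\beta L}L^{-1/2}\Big(\frac{c_1L}{m^3}\Big)^{m/2}
\]
for a constant $c_1\in(0,1]$. For $m=\lfloor(c_1L/e^2)^{1/3}\rfloor$, the last factor is at least $e^m$. This proves (b).

\emph{(c)} At time zero, the hidden chain draws independent integers $\nu_1,\dots,\nu_m\geq0$ with $\P(\nu_i=k)=2^{-k-1}$. It also draws the switch, with $\P(\xi=1\mid\nu)=(1+\gamma(\nu))/2$ for a function $\gamma$ specified below. It then moves at rate $B$, making $\nu_i$ unobserved steps before the $i$th jump of $Z$. This law belongs to $\mathcal P_0$ whenever $|\gamma|\leq1/2$.

The sojourn times $u_i=t_i-t_{i-1}$ are independent and exponential with rate $B/2$, so $f=(B/2)^me^{-Bt_m/2}$. Given the sojourn times, the $\nu_i$ are independent Poisson variables with means $Bu_i/2$. Hence
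\begin{equation}\label{eq:poisson}
\E[\gamma(\nu)\mid U]=e^{-Bt_m/2}\sum_\nu\gamma(\nu)\prod_{i=1}^m\frac{(Bu_i/2)^{\nu_i}}{\nu_i!}.
\end{equation}

Let $M$ be a positive integer, to be fixed below, and put $I=\{1,\dots,Mm\}^m$. For $k\in I$, define
\[
\Psi_k(u)=\prod_{i=1}^m\cos(\pi k_imu_i/s),\qquad \Lambda=\pi Mm^2/s,\qquad q=\lceil e^2\Lambda\theta\rceil.
\]
Let $\Psi_k^q$ be the Taylor polynomial of $\Psi_k$ at zero of total degree $q$. With $|\nu|=\sum_i\nu_i$, we have $|\partial^\nu\Psi_k(0)|\leq\Lambda^{|\nu|}$. Since $\sum_iu_i\leq\theta$ on $S_m$, it follows that
\begin{equation}\label{eq:taylor}
\sup_{S_m}|\Psi_k-\Psi_k^q|\leq\sum_{j>q}\frac{(\Lambda\theta)^j}{j!}\leq\sum_{j>q}e^{-j}\leq e^{-q}.
\end{equation}
Now choose
\[
\gamma(\nu)=\varepsilon\,\mathbf 1_{\{|\nu|\leq q\}}\,(2/B)^{|\nu|}\sum_{k\in I}\omega_k\,\partial^\nu\Psi_k(0),\qquad
\varepsilon^2=\frac{m!}{48\,n\,(B\theta)^m},
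\]
and assume for the moment that $|\gamma|\leq1/2$. By~\eqref{eq:poisson}, this is a switch model with $v_k=\varepsilon e^{-Bt_m/2}\Psi_k^q$. By~\eqref{eq:taylor}, $|v_k|\leq2\varepsilon$ on $S_m$. Thus $n\int fv_k^2\leq1/12$, and we may take $\bar v^2=4\varepsilon^2|I|$.

Let $W=\{0<u_i<s/m\text{ for all }i\}$, which has volume $(s/m)^m$. The $\Psi_k$ are orthogonal on $W$, with mean square $2^{-m}$. By~\eqref{eq:taylor}, the root mean square of $\sum_kz_k\Psi_k^q$ on $W$ is at least
\[
\big(2^{-m/2}-|I|^{1/2}e^{-q}\big)\Big(\sum_kz_k^2\Big)^{1/2}.
\]
As $q\geq m^2$, we may take $\underline v^2=\frac14e^{-Bs}2^{-m}\varepsilon^2$ once $m$ is large. The lemma gives
\[
\mathcal R_n(\mathcal P_0)\geq c^mm^{-m}\varepsilon\,(Mm)^{m/2}\geq n^{-1/2}(c_2M)^{m/2},
\]
where $c_2>0$ does not depend on $M$. Fix $M\geq e^2/c_2$, so that the right side is at least $n^{-1/2}e^m$.

It remains to ensure that $|\gamma|\leq1/2$. For $m\geq2$,
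\[
|\gamma|\leq\varepsilon\,(Mm)^m\max\{1,2\Lambda/B\}^q\leq n^{-1/2}\exp(Cm^2\log m).
\]
This is at most $1/2$ for $m=\lfloor c_3(\log n/\log\log n)^{1/2}\rfloor$, with $c_3>0$ small and $n$ large. Part (c) follows.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Aalen and Johansen(1978)]{AJ}
Aalen, O.~O. and Johansen, S. (1978). An empirical transition matrix for non-homogeneous Markov chains based on censored observations. \emph{Scand. J. Statist.} \textbf{5}, 141--150.

\bibitem[Ahmad et~al.(2023)]{ABF}
Ahmad, J., Bladt, M. and Furrer, C. (2023). Aggregate Markov models in life insurance: properties and valuation. \emph{Insurance Math. Econom.} \textbf{113}, 50--69.

\bibitem[Andersen et~al.(1993)]{ABGK}
Andersen, P.~K., Borgan, \O., Gill, R.~D. and Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer.

\bibitem[Asmussen and Koole(1993)]{AK}
Asmussen, S. and Koole, G. (1993). Marked point processes as limits of Markovian arrival streams. \emph{J. Appl. Probab.} \textbf{30}, 365--372.

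\bibitem[Bitouz\'e et~al.(1999)]{BLM}
Bitouz\'e, D., Laurent, B. and Massart, P. (1999). A Dvoretzky--Kiefer--Wolfowitz type inequality for the Kaplan--Meier estimator. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} \textbf{35}, 735--763.

\bibitem[Bladt and Furrer(2023)]{BF}
Bladt, M. and Furrer, C. (2023). Conditional Aalen--Johansen estimation. arXiv:2303.02119.

\bibitem[Bladt and Lemvig(2026a)]{BLa}
Bladt, M. and Lemvig, R.~F. (2026a). Local estimation of transition rates of jump processes through discretization. arXiv:2605.03694.

\bibitem[Bladt and Lemvig(2026b)]{BLb}
Bladt, M. and Lemvig, R.~F. (2026b). Random jump forests. arXiv:2610.32498.

\bibitem[Br\'emaud and Massouli\'e(1996)]{BM}
Br\'emaud, P. and Massouli\'e, L. (1996). Stability of nonlinear Hawkes processes. \emph{Ann. Probab.} \textbf{24}, 1563--1588.

\bibitem[Daubechies(1988)]{Daubechies}
Daubechies, I. (1988). Orthonormal bases of compactly supported wavelets. \emph{Comm. Pure Appl. Math.} \textbf{41}, 909--996.

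\bibitem[De~Castro et~al.(2016)]{DGL}
De~Castro, Y., Gassiat, \'E. and Lacour, C. (2016). Minimax adaptive estimation of nonparametric hidden Markov models. \emph{J. Mach. Learn. Res.} \textbf{17}.

\bibitem[Devroye and Lugosi(2001)]{DL}
Devroye, L. and Lugosi, G. (2001). \emph{Combinatorial Methods in Density Estimation}. Springer.

\bibitem[D\~ung et~al.(2018)]{DTU}
D\~ung, D., Temlyakov, V. and Ullrich, T. (2018). \emph{Hyperbolic Cross Approximation}. Birkh\"auser.

\bibitem[Fredkin and Rice(1986)]{FR}
Fredkin, D.~R. and Rice, J.~A. (1986). On aggregated Markov processes. \emph{J. Appl. Probab.} \textbf{23}, 208--214.

\bibitem[Han et~al.(2024)]{HJW}
Han, Y., Jiang, T. and Wu, Y. (2024). Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454.

\bibitem[Lin(2000)]{Lin}
Lin, Y. (2000). Tensor product space ANOVA models. \emph{Ann. Statist.} \textbf{28}, 734--755.

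\bibitem[Maltzahn et~al.(2026)]{MLR}
Maltzahn, N.~N., Luk\'ats, G.~D. and R{\o}ysland, K. (2026). Robust estimation of occupation probabilities for coarsened multistate processes. arXiv:2606.27952.

\bibitem[McKeague and Utikal(1990)]{MU}
McKeague, I.~W. and Utikal, K.~J. (1990). Inference for a nonlinear counting process regression model. \emph{Ann. Statist.} \textbf{18}, 1172--1187.

\bibitem[Nielsen and Linton(1995)]{NL}
Nielsen, J.~P. and Linton, O.~B. (1995). Kernel estimation in a nonparametric marker dependent hazard model. \emph{Ann. Statist.} \textbf{23}, 1735--1748.

\bibitem[Nie{\ss}l et~al.(2020)]{Niessl}
Nie{\ss}l, A., Allignol, A., M\"uller, C. and Beyersmann, J. (2020). Estimating state occupation and transition probabilities in non-Markov multi-state models subject to both random left-truncation and right-censoring. arXiv:2004.06514.

\bibitem[Putter and Spitoni(2018)]{PS}
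Putter, H. and Spitoni, C. (2018). Non-parametric estimation of transition probabilities in non-Markov multi-state models: the landmark Aalen--Johansen estimator. \emph{Stat. Methods Med. Res.} \textbf{27}, 2081--2092.

\bibitem[Robins and Ritov(1997)]{RR}
Robins, J.~M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.} \textbf{16}, 285--319.

\bibitem[Rytgaard et~al.(2022)]{RGL}
Rytgaard, H.~C., Gerds, T.~A. and van der Laan, M.~J. (2022). Continuous-time targeted minimum loss-based estimation of intervention-specific mean outcomes. \emph{Ann. Statist.} \textbf{50}, 2469--2491.

\bibitem[Sandqvist(2024)]{Sandqvist}
Sandqvist, O.~L. (2024). A doubly robust learner for regression and inference with right-censored outcomes. arXiv:2411.04909.

\bibitem[Smolyak(1963)]{Smolyak}
Smolyak, S.~A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. \emph{Soviet Math. Dokl.} \textbf{4}, 240--243.

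\bibitem[Stone(1982)]{Stone}
Stone, C.~J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} \textbf{10}, 1040--1053.

\bibitem[Tsybakov(2009)]{Tsybakov}
Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[Vandermeulen and Ledent(2021)]{VL}
Vandermeulen, R.~A. and Ledent, A. (2021). Beyond smoothness: incorporating low-rank analysis into nonparametric density estimation. \emph{Adv. Neural Inf. Process. Syst.} \textbf{34}.

\bibitem[Yatracos(1985)]{Yatracos}
Yatracos, Y.~G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} \textbf{13}, 768--774.

\end{thebibliography}

\end{document}
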